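# Lower Bounds for Endogenous End-to-End Learning of Assortments with Affine Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** When demand depends on the decision, Cristian, Harsha, Perakis and Quanz (2025) train a forecast so that predicted costs match observed costs. Their guarantees concern this fit. We ask what is needed for a good *decision* in their $K$-product assortment model. We assume that an affine forecast with bounded slopes reproduces the expected cost, that the cost has $\sigma$-sub-Gaussian noise, and that past decisions are standard Gaussian perturbations of a usual plan. For $K\ge100$, $R\ge1$ and small $\eta$, coming within $\eta$ of the best decision at distance at most $R$ from the plan takes
$$\sigma^2K^4e^{R^2/2}/\eta^3$$
observations, up to logarithmic factors. The lower bound holds for every learner. Their robust method attains it when given a suitable radius and solved exactly. No non-adaptive way of logging decisions improves the exponent of $\eta$. Finally, although polynomially many observations suffice when $R=1$, for large $K$ and $\sigma\ge K^{1/4}$ statistical query algorithms need exponentially many queries, or exponential precision, in $\sqrt K$ to reach regret below $K^{1/4}/100$.

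## 1. Introduction

A forecast is fitted on decisions that happened to be taken, and is then used at a decision chosen by an optimizer. If outcomes depend on the decision, the data do not directly reveal what the new decision will cost. Cristian et al. (2025) address this with a *task loss*, the squared difference between predicted and observed cost. They bound its generalization gap at rate $N^{-1/2}$ in the sample size $N$. They also show that the forecasts with nearly minimal loss include the best forecast, and they optimize against the worst member of that set. Neither result bounds the cost of the resulting decision.

A one-dimensional example shows the difficulty. Consider the two convex cost curves
$$F_\pm(t)=\max\{|t|,\ (\theta\pm t)/2\}. \tag{1}$$
They differ by at most $\theta$, and only where $|t|\le\theta$. Under a bounded density of past decisions, their mean squared difference is therefore $O(\theta^3)$. Yet every decision loses at least $\theta/6$ on one of them.

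With many products, the optimizer can exploit many such errors at once. We determine the size of this effect in the assortment model of Cristian et al.

### 1.1. Contributions

All results assume that an affine forecast with bounded slopes matches the expected cost and that the noise is sub-Gaussian (Assumption 1). The lower bounds require $K\ge100$.

1. Under Gaussian logging and for small $\eta$, every learner needs order $\sigma^2K^4e^{R^2/2}/(\eta^3\log^8K)$ observations to reach regret $\eta$ (Theorem 1). Thus the rate $N^{-1/2}$ cannot be carried over from the loss to the decision.
2. For learners that use only costs, as task-loss methods do, the same bound holds on instances that a two-stage method solves with $O(K+\sigma^2KR^2/\eta^2)$ observations (Corollary 1).
3. Under any non-adaptive logging and for small $\eta$, order $\sigma^2RK^3/\eta^3$ observations are needed (Theorem 2).
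4. Under Gaussian logging, the robust method with a suitable radius, solved exactly, matches Theorem 1 up to logarithmic factors (Theorem 3).
5. Under Gaussian logging, for large $K$ and $\sigma\ge K^{1/4}$, reaching regret below $K^{1/4}/100$ has statistical query complexity $e^{\Omega(\sqrt K)}$ (Theorem 4).

### 1.2. Related Work

End-to-end learning has mostly been studied with exogenous uncertainty (Elmachtoub and Grigas 2022, Schutte et al. 2025). In that setting, Elmachtoub et al. (2023) show that two-stage methods are asymptotically preferable when the model is correct. The separation in Corollary 1 has a different source: the task loss reduces the outcome to one number. Existing minimax bounds for offline assortment learning, such as those of Lu et al. (2026), concern discrete assortments under choice models.

The robust method is a form of pessimism. Xie et al. (2021) bound the regret of such methods through a coverage coefficient that depends on the model class. The usual estimate of that coefficient is a density ratio, which is infinite for a single decision under continuous logging. Exponential lower bounds are known for optimizing general convex functions from samples (Balkanski and Singer 2017), and for uniformly recovering two-layer networks on a sphere (Dong and Ma 2023). Cube-root rates at a kink are known in one dimension (Cai and Low 2015, Cai et al. 2024). Placing copies of that example side by side gives the factor $K^3$ in Theorem 2. The fourth power in Theorem 1 needs a different construction, which is our main contribution.

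Our proofs use several established ideas:

- Assouad's method (see Tsybakov 2009) and the second-moment method for mixtures (Ingster and Suslina 2003);
- moment matching for nonsmooth functionals (Lepski et al. 1999, Cai and Low 2011);
- hidden directions (Diakonikolas et al. 2017) and hidden periodic signals (Song et al. 2017);
- the comparison of trace with rank (Alon 2009, Russo and Van Roy 2016).

Erdélyi et al. (2020) prove pointwise bounds related to our Lemma 1 for univariate exponential sums.

Statistical query lower bounds are known for one-hidden-layer ReLU networks with signed weights (Diakonikolas et al. 2020). With positive weights and no intercepts, such networks can be learned under Gaussian inputs in quasi-polynomial time (Diakonikolas and Kane 2020). The weights in Theorem 4 are positive, and the hardness comes from the intercepts.

## 2. Endogenous end-to-end learning

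There are $K$ products. Stock $v\in\mathbb R^K$ and demand $z\in\mathbb R^K$ are measured as deviations from the store's usual plan. For a known $b\in[0,1]$, the cost is
$$c(v,z)=\sum_{k=1}^K(z_k-v_k)^++b\,\mathbf 1^\top v .$$
Let $\mathcal F$ be the class of forecasts $f(v)=\alpha+Bv$, where $\alpha\in\mathbb R^K$ and each row of $B$ has Euclidean norm at most $2$. This is the assortment model of Cristian et al., which has no contextual features. Their implementation sets the diagonal of $B$ to zero. We let demand depend on a product's own stock, as their verbal description does.

An *instance* is a conditional law of demand $Z$ given $v$. Write $g(v)=\mathbb E[c(v,Z)\mid v]$.

**Assumption 1 (Aligned forecast).** Some $f^*\in\mathcal F$ satisfies $c(v,f^*(v))=g(v)$ for all $v$. The noise $\xi=c(v,Z)-g(v)$ satisfies $\mathbb E[e^{t\xi}\mid v]\le e^{\sigma^2t^2/2}$ for all $t$ and $v$.

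The first condition is equation (2) of Cristian et al., the ideal case for their method.

**Assumption 2 (Data generation).** The logged decisions $v_1,\dots,v_N$ are independent $\mathcal N(0,I_K)$ vectors. Given these, each $z_i$ is drawn independently from the law of $Z$ given $v_i$.

Fix $R\ge1$, and let $\mathbb B_R$ be the Euclidean ball of radius $R$ about the origin. The final decision must lie in a compact set $\mathcal V\supseteq\mathbb B_R$, which may be arbitrarily large. Logged decisions are not confined to $\mathcal V$. A *learner* is any randomized map from the data $(v_i,z_i)_{i\le N}$ to a decision $\hat v\in\mathcal V$.

**Definition 1 (Regret).** $\ \operatorname{Reg}(v)=g(v)-\min_{u\in\mathbb B_R}g(u)$.

In all our hard instances, the global minimum of $g$ lies in $\mathbb B_R$, so this is the ordinary regret there.

### 2.1. Sample complexity

**Theorem 1.** There is an absolute constant $\kappa>0$ with the following property. Let $K\ge100$ and
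$$0<\eta\le\frac{\kappa\sqrt K\,\min\{\sigma,1/R\}}{\log^3K},\qquad N\le\frac{\kappa\,\sigma^2K^4e^{R^2/2}}{\eta^3\log^8K}.$$
Under Assumption 2, every learner has $\operatorname{Reg}(\hat v)>\eta$ with probability at least $1/4$ on some instance satisfying Assumption 1.

The construction divides the products into groups of size $O(\log K)$. Outside a thin slab, a group's cost is a known multiple of $|t|$, where $t$ is an affine function of $v$. Inside the slab, an unknown sign determines where the minimum lies.

The kinks of each group are tilted, in opposite pairs, along a hidden direction. The tilts cancel outside the slab. Inside it they blur the cost, and we choose the kinks so that the two blurred costs almost coincide although their minimizers differ. Undoing the blur requires finding the hidden direction, which costs an extra factor $K$. All slabs pass near a point at distance about $R$ from the plan, which gives the factor $e^{R^2/2}$.

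**Two-stage methods.** In the instances of Theorem 1, demand reveals nothing beyond the total cost. Assumption 1 permits this. When demand is more informative, a method that fits only costs still faces the same bound.

**Corollary 1.** In the setting of Theorem 1, there is a family of instances that satisfy Assumption 1 and $\mathbb E[Z\mid v]=f^*(v)$, with the following two properties.

1. The conclusion of Theorem 1 holds on this family for every learner that uses only $(v_i,c(v_i,z_i))_{i\le N}$.
2. Fitting demand by least squares and minimizing the predicted cost over $\mathbb B_R$ gives regret at most $\eta$ with probability at least $0.9$, once there are $CK(1+\sigma^2R^2/\eta^2)$ observations. Here $C$ is an absolute constant.

Part 1 covers the task-loss method, its robust variant, and direct learning of the cost.

**Other ways of logging.** The exponent $3$ does not depend on Gaussian logging.

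**Theorem 2.** There is an absolute constant $\kappa>0$ with the following property. Let $K\ge100$ and $0<\eta\le\kappa R\sqrt K$. Replace the Gaussian decisions in Assumption 2 by any joint law of $v_1,\dots,v_N$ that is fixed in advance. If $N\le\kappa\sigma^2RK^3/\eta^3$, then the conclusion of Theorem 1 holds.

Some restriction on the logging is necessary. A learner that chooses its experiments adaptively can use stochastic convex bandit methods, whose dependence on $\eta$ is $\eta^{-2}$ up to logarithms (Agarwal et al. 2013).

## 3. Robust end-to-end learning

With the task loss normalized by $N$, the robust method of Cristian et al. is
$$\mathcal E(f)=\frac1N\sum_{i=1}^N\big(c(v_i,f(v_i))-c(v_i,z_i)\big)^2,\qquad \mathcal U_\epsilon=\Big\{f\in\mathcal F:\ \mathcal E(f)\le\inf_{\mathcal F}\mathcal E+\epsilon\Big\},$$
$$\hat v\in\arg\min_{v\in\mathcal V}\ \sup_{f\in\mathcal U_\epsilon}c(v,f(v)).$$

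**Theorem 3.** There are absolute constants $C_1,C_2$ with the following property. Suppose Assumptions 1 and 2 hold. For $\delta\in(0,1)$, let $\Lambda=K^2\log(2N)+\log(2/\delta)$ and $\epsilon=C_1\sigma^2\Lambda/N$. If $0<\eta\le\min\{\sigma,K\}$ and
$$N\ge C_2\,\frac{\sigma^2K^2\Lambda\,Re^{R^2/2}}{\eta^3},$$
then the robust decision has $\operatorname{Reg}(\hat v)\le\eta$ with probability at least $1-\delta$.

The radius $\epsilon$ depends on neither $R$ nor $\eta$. For constant $\delta$, Theorems 1 and 3 differ by a factor $O(R\log N\log^8K)$. This factor is polylogarithmic in $N$, because $R\le\sqrt{2\log N}$ at the sample size of Theorem 3.

By rescaling, logging from $\mathcal N(0,R^2I)$ needs $\tilde O(\sigma^2RK^4/\eta^3)$ observations for small $\eta$. Theorem 2 shows that no other non-adaptive scheme saves more than a factor $K$, up to logarithms.

The proof of Theorem 3 uses the following tool to pass from average error to error at one decision.

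**Lemma 1.** Let $h(v)=\sum_{k=1}^m\phi_k(a_k^\top v)$, where $\|a_k\|\le3$ and each $\phi_k$ is $1$-Lipschitz and either convex or concave. Let $0<\eta\le m$. If $|h(u)|\ge\eta$ for some $u\in\mathbb B_R$, then for $V\sim\mathcal N(0,I)$ and an absolute constant $C$,
$$\mathbb E\min\{h(V)^2,\eta^2\}\ge\frac{\eta^3}{Cm^2Re^{R^2/2}}.$$

## 4. Algorithmic limits

Theorem 3 assumes that the robust problem is solved exactly. For the nonconvex task loss, Cristian et al. offer a mixed-integer formulation and several gradient-based heuristics. We show that methods of the second kind face an obstruction even when data are plentiful.

A *statistical query* algorithm (Kearns 1998) adaptively submits functions $q(v,z)\in[-1,1]$. An oracle returns each expectation $\mathbb E\,q(V,Z)$, with $V\sim\mathcal N(0,I)$, up to an error $\tau$. This model includes gradient methods over any forecast class, provided that they access the data only through bounded gradient averages of accuracy $\tau$. It does not include every polynomial-time algorithm.

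**Theorem 4.** Let $K$ exceed an absolute constant, and let $\sigma\ge K^{1/4}$. Consider a statistical query algorithm that makes at most $e^{\sqrt K/400}$ queries, with $\tau\ge e^{-\sqrt K/400}$. There are an instance satisfying Assumption 1 and a valid oracle for which
$$\operatorname{Reg}(\hat v)\ge K^{1/4}/100$$
with probability at least $1/3$.

For $R=1$ and $\sigma=K^{1/4}$, Theorem 3 attains half this regret with $\tilde O(K^{15/4})$ observations. The gap between data and computation is therefore exponential in $\sqrt K$, although the expected cost is convex.

## 5. Conclusion

In the affine assortment model with an aligned forecast and Gaussian logging, the robust task-loss method is optimal up to logarithms for small target regret. Its regret decays like $N^{-1/3}$. Polynomially better sample bounds require different data or further assumptions on demand, and an efficient version with the same guarantee would have to leave the statistical query model.

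We have not determined whether the best non-adaptive logging needs $K^3$ or $K^4$. We have also not extended the upper bound to contextual features.

## Appendix. Proofs

Throughout, $C$ denotes absolute constants that do not depend on $\kappa$. The variable $G$ is standard normal, with density $\varphi$. Apart from the notation of Section A.1, new symbols are local to each proof.

### A.1. Building instances

Call $S$ a *$j$-sum* if it is a sum of $j$ functions $(a^\top v+\tau)^+$ with $\|a\|\le1$. Let $K\ge100$, and let $S$ be a $j$-sum with $j\le K/2$ that has a global minimizer in $\mathbb B_R$. For $s_0\ge0$ and $k_0=\lceil\sqrt K\rceil$, put
$$\tilde S(v)=s_0+S(v)+k_0\big(R-b\mathbf 1^\top v/k_0\big)^+ .$$
After padding with zero terms, this is a $K$-sum $\sum_k(a_k^\top v+\tau_k)^+$. The forecast $f^*_k(v)=v_k+a_k^\top v+\tau_k$ belongs to $\mathcal F$, and
$$c(v,f^*(v))=\tilde S(v)+b\mathbf 1^\top v\ \ge\ S(v)+s_0+k_0R,$$
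with equality on $\mathbb B_R$.

Given a random variable $Y\ge0$ with conditional mean $\tilde S(v)$, define demand by $Z=v+(Y/K)\mathbf 1$. Then $c(v,Z)=Y+b\mathbf 1^\top v$, so $g(v)=c(v,f^*(v))$ and
$$\operatorname{Reg}(v)\ge S(v)-\min S. \tag{2}$$
Observing $(v,Z)$ is equivalent to observing $(v,Y)$.

For Theorems 1 and 2, take
$$\ell=\sqrt{2\log(200N)},\qquad s_0=\sigma\ell,\qquad Y=\tilde S(v)+\sigma G\,\mathbb 1\{|G|\le\ell\}.$$
Then $Y\ge0$. The noise is symmetric and at most $\sigma|G|$ in size, so Assumption 1 holds. The law of the data is within total variation $0.01$ of the *Gaussian model*, in which $G$ is not truncated.

**Lemma 2.** Consider such instances indexed by a uniform $\omega\in\{\pm1\}^m$ and possibly by further independent random parameters. Suppose that, for known functions $\hat\omega_k$,
$$\operatorname{Reg}(v)\ge\gamma\,\#\{k:\hat\omega_k(v)\ne\omega_k\}.$$
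Suppose also that in the Gaussian model, the laws of the data given $\omega_k=1$ and given $\omega_k=-1$ are at total variation distance at most $0.08$, on average over $k$. Then every learner has regret at least $\gamma m/4$ with probability at least $1/4$ on some instance.

*Proof.* With truncation, the average distance is at most $0.1$. The fraction $W\in[0,1]$ of wrong signs therefore has mean at least $0.45$. Hence $\mathbb P(W\ge1/4)\ge(0.45-0.25)/0.75>1/4$. ∎

### A.2. Proof of Theorem 1

**Step 1: two profiles with equal moments.** Let $n$ be the least odd integer with $(n-1)!\ge4K^2$. Then $n\le C\log K$, and $8n\le K$ because $K\ge100$. Define
$$x_j=\cos(2\pi j/n)\quad(0\le j<n),\qquad F(s)=\sum_j|s-x_j|.$$
For odd $l<n$, the function $\cos^l$ is a combination of cosines with frequencies between $1$ and $l$. Hence
$$\sum_jx_j^l=0\qquad(l\text{ odd},\ l<n). \tag{3}$$
In particular, $n|s|\le F(s)\le n\max\{|s|,1\}$.

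Since $n$ is odd, each angle $2\pi j/n$ is at least $\pi/(2n)$ away from every odd multiple of $\pi/2$. The median $x_*$ of the $x_j$ therefore satisfies $|x_*|\ge\sin(\pi/2n)\ge1/n$. Oddness of $n$ also gives
$$F(s)\ge F(x_*)+|s-x_*|. \tag{4}$$

**Step 2: the instances.** Set
$$m=\lfloor K/(8n)\rfloor,\qquad d=\lfloor K/2\rfloor,\qquad\theta=8n\eta/m,\qquad\tau=1/(2R),\qquad\rho=\sqrt{(R^2-1)(1-\tau^2)}.$$
Define $\lambda=\theta\varphi(\rho)$ and $\beta=(n\theta/\sigma)^2$. We have $\theta\le128n^2\eta/K$. Also $\rho^2\ge R^2-5/4$, so $\varphi(\rho)\le e^{-R^2/2}$. For small $\kappa$, the hypotheses of the theorem give
$$2R\sqrt K\,\theta\le1,\qquad\beta\le1/K,\qquad N\lambda\beta\le C\kappa K. \tag{5}$$

For $k\le m$, let
$$t_k(v)=\sqrt{1-\tau^2}\,v^{(m+1)}+\tau v^{(k)}-\rho,$$
where $v^{(k)}$ is the $k$th coordinate of $v$. Draw independent uniform signs $\omega_k$. Independently, draw unit vectors $a_k$ whose last $d$ coordinates are independent uniform $\pm d^{-1/2}$ and whose other coordinates vanish. Put $S=\sum_{k\le m}\Psi_k$, where
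$$\Psi_k(v)=\frac\theta2\sum_\pm F\Big(\omega_k\big(t_k(v)/\theta\pm a_k^\top v\big)\Big).$$
Each $\Psi_k$ is a sum of $2n$ terms $|L|/2=(L/2)^++(-L/2)^+$, with $L$ affine and $\|\nabla L\|=\sqrt{1+\theta^2}\le2$. So $S$ is a $4nm$-sum, and $4nm\le K/2$.

Convexity and (4) give
$$\Psi_k(v)\ge\theta F(x_*)+|t_k(v)-\omega_k\theta x_*|.$$
For every $k$, both sides equal $\theta F(x_*)$ at the point
$$u=\sqrt{R^2-1}\,e_{m+1}+2R\theta x_*\sum_k\omega_ke_k .$$
By (5), $\|u\|\le R$. Thus Section A.1 applies. By (2), the regret condition of Lemma 2 holds with $\hat\omega_k(v)=\operatorname{sign}(x_*t_k(v))$ and $\gamma=\theta/n$. Since $\gamma m/4=2\eta$, it remains to bound the total variation distance.

**Step 3: one group.** Fix $k$ and condition on the parameters of all other groups. By convexity of total variation, a bound under this conditioning suffices. Drop the index $k$ and write $s=t_k(v)/\theta$. After subtracting known functions of $v$, an observation in the Gaussian model is $\theta\psi_\omega(s,a^\top v)+\sigma G$, where
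$$\psi_\omega(s,y)=\tfrac12F(\omega(s+y))+\tfrac12F(\omega(s-y))-n|s| .$$
This function is even in $y$. The bounds on $F$ in Step 1 give
$$0\le\psi_\omega(s,y)\le n(1+|y|)\,\mathbb 1\{|s|\le1+|y|\}.$$
The variable $s$ is independent of the last $d$ coordinates of $v$. Its density is $\theta\varphi(\rho+\theta s)\le\lambda e^{|s|}$, because $\rho\theta\le1$. For each of $\Phi(x)=x$, $x^2$ and $x^4e^{x^2/8}$, it follows that
$$\mathbb E\,\Phi(\psi_\omega/n)\le2\lambda\,\mathbb E\big[\Phi(1+|G|)e^{1+|G|}\big]\le C\lambda. \tag{6}$$

Let $\bar\psi_\omega(s)=\mathbb E\,\psi_\omega(s,G)$. Let $P_\omega$ be the law of the $N$ observations, averaged over $a$. Let $Q_\omega$ be their law when $\psi_\omega$ is replaced by $\bar\psi_\omega$. We compare $P_+$ with $P_-$ through $Q_+$ and $Q_-$.

**Step 4: the hidden direction is not detected.** Put
$$H_a(v)=\frac\theta\sigma\big(\psi_\omega(s,a^\top v)-\bar\psi_\omega(s)\big).$$
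We have $|\psi_\omega-\bar\psi_\omega|\le\max\{\psi_\omega,\bar\psi_\omega\}$. The functions $\Phi$ are convex and increasing on $[0,\infty)$, and $\beta\le1/8$. Jensen's inequality and (6) therefore give
$$\mathbb EH_a^2\le C\lambda\beta,\qquad\mathbb E\big[H_a^4e^{H_a^2}\big]\le C\lambda\beta^2 .$$
For an independent copy $a'$ of $a$, the Gaussian likelihood ratio formula gives
$$1+\chi^2(P_\omega\|Q_\omega)=\mathbb E_{a,a'}\big(\mathbb E_v\,e^{H_aH_{a'}}\big)^N .$$
Given $s$, the function $H_a$ is an even function of $a^\top v$ with mean zero. Its Hermite expansion thus has only even degrees of at least $2$. Consequently,
$$\mathbb E_v[H_aH_{a'}]\le(a^\top a')^2\,\mathbb EH_a^2 .$$
Use $e^x\le1+x+x^2e^{|x|}/2$ together with $|H_aH_{a'}|\le\max\{H_a^2,H_{a'}^2\}$ to obtain
$$\mathbb E_v\,e^{H_aH_{a'}}\le1+C\lambda\beta(a^\top a')^2+C\lambda\beta^2 .$$
The variable $\sqrt d\,a^\top a'$ is $1$-sub-Gaussian. By (5),
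$$1+\chi^2(P_\omega\|Q_\omega)\le e^{C\kappa}\,\mathbb E\,e^{C\kappa d(a^\top a')^2}\le e^{C\kappa}(1-2C\kappa)^{-1/2}. \tag{7}$$

**Step 5: the blurred profiles are not distinguished.** Let $J(x)=\mathbb E|x+G|$, so that $J''=2\varphi$. Then
$$\bar\psi_+(s)-\bar\psi_-(s)=\sum_j\big[J(s-x_j)-J(s+x_j)\big].$$
Expand each term about $s$ to order $n-1$. The even-order terms cancel, and the odd-order terms sum to zero by (3).

Fourier inversion gives $\|\varphi^{(l)}\|_\infty\le\mathbb E|G|^l/\sqrt{2\pi}\le\sqrt{l!/(2\pi)}$. Hence $\|J^{(n)}\|_\infty\le\sqrt{(n-2)!}$, and
$$\|\bar\psi_+-\bar\psi_-\|_\infty\le\frac{2n\sqrt{(n-2)!}}{n!}\le\frac2{\sqrt{(n-1)!}}\le\frac1K .$$
By (5) and (6),
$$\mathrm{KL}(Q_+\|Q_-)=\frac{N\theta^2}{2\sigma^2}\,\mathbb E(\bar\psi_+-\bar\psi_-)^2\le\frac{N\theta^2}{2\sigma^2K}\,\mathbb E(\bar\psi_++\bar\psi_-)\le\frac{CN\lambda\beta}{K}\le C\kappa. \tag{8}$$

For small $\kappa$, (7), (8) and the triangle inequality show that $P_+$ and $P_-$ are at total variation distance at most $0.08$. Lemma 2 completes the proof. ∎

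### A.3. Proof of Corollary 1

Keep the forecasts $f^*$ of Section A.2, with product $K$ carrying the constant term $s_0$. Replace demand by
$$Z=f^*(v)+\sigma G\,\mathbb 1\{|G|\le\ell\}\,e_K .$$
The shortage of product $K$ is $s_0$ plus the noise, which is nonnegative. The joint law of $v$ and $c(v,Z)$ is therefore unchanged. This proves part 1.

For part 2, take $N'\ge CK$ observations, and let $X$ be the design matrix with an intercept column. By the standard singular value bound for Gaussian matrices, $X^\top X\succeq(N'/4)I$ with probability at least $0.95$. On this event, least squares recovers the first $K-1$ coordinates of $f^*$ exactly. The coefficient error for the last coordinate has conditional mean square at most $4\sigma^2(K+1)/N'$.

By Markov's inequality, with probability at least $0.9$ the predicted cost is within $CR\sigma\sqrt{K/N'}$ of $g$ throughout $\mathbb B_R$. The regret is at most twice this amount. ∎

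### A.4. Proof of Theorem 2

Let $m=\lfloor K/6\rfloor$ and $\theta=48\eta/m$. For small $\kappa$ we have $\sqrt m\,\theta\le R$. The curves in (1) satisfy
$$F_\omega(t)-\theta/3=(-\omega t-\theta/3)^++\tfrac12(\omega t+\theta/3)^++\tfrac12(\omega t-\theta)^+ .$$
For $\rho\in[0,R/2]$, put
$$t_k(v)=\frac{v^{(k)}+v^{(m+1)}}{\sqrt2}-\rho,\qquad S=\sum_{k\le m}\big(F_{\omega_k}(t_k)-\theta/3\big).$$
This is a nonnegative $3m$-sum. It vanishes at $\sqrt2\big(\rho e_{m+1}-\frac\theta3\sum_k\omega_ke_k\big)$, which lies in $\mathbb B_R$. The regret condition of Lemma 2 holds with $\hat\omega_k=-\operatorname{sign}t_k$ and $\gamma=\theta/6$, and $\gamma m/4=2\eta$.

Given the other signs, the Kullback–Leibler divergence between the two values of $\omega_k$ in the Gaussian model is at most
$$\frac{\theta^2}{2\sigma^2}\,\mathbb E\,\#\{i:|t_k(v_i)|\le\theta\}.$$
If $\rho$ is uniform on $[0,R/2]$, each event in this count has probability at most $4\theta/R$. Some fixed $\rho$ therefore makes the average divergence over $k$ at most $2N\theta^3/(\sigma^2R)\le C\kappa$. Pinsker's inequality, Jensen's inequality and Lemma 2 finish the proof. ∎

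### A.5. Proof of Lemma 1

**Step 1: a low-rank decomposition.** Let $\phi$ be $1$-Lipschitz and convex or concave, and let $r\ge2$ be an integer. We claim that
$$\phi(x-y)=L(x,y)+\langle p(x),q(y)\rangle_{L^2(\mathbb R)},\qquad\|p(x)\|\le\frac{4(1+x^2)}r,\qquad\|q(y)\|\le\sqrt6, \tag{9}$$
where the kernel $L$ has rank at most $2r$.

Take the nodes $\pm t_j$, where $t_j=j/(r-j)$ for $0\le j<r$. Let $L(\cdot,y)$ interpolate $\phi(\cdot-y)$ linearly between the nodes and be constant outside $[-(r-1),r-1]$. Its rank is at most the number of nodes, $2r-1$.

Let $D_y$ be the derivative of $\phi(\cdot-y)-L(\cdot,y)$. Let $J_x$ be the interval between $x$ and the nearest node toward the origin. Define $W=|I|$ on each bounded cell $I$, and $W(t)=t^2/(r-1)$ outside these cells. Then the identity in (9) holds with
$$p(x)=\operatorname{sign}(x)\sqrt W\,\mathbb 1_{J_x},\qquad q(y)=D_y/\sqrt W .$$

On a bounded cell, $|D_y|$ is at most the oscillation of $\phi'(\cdot-y)$ on that cell. These oscillations sum to at most $2$ by monotonicity. Outside the bounded cells, $|D_y|\le1$. Hence $\|q(y)\|^2\le4+2$.

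If $t_j\le|x|<t_{j+1}$, then
$$\|p(x)\|\le t_{j+1}-t_j\le\frac{2(1+t_j)^2}r\le\frac{4(1+x^2)}r .$$
If $|x|\ge r-1$, then $\|p(x)\|^2\le|x|^3/(3(r-1))\le(4x^2/r)^2$. This proves (9).

**Step 2: trace against rank.** Assume $h(u)\ge\eta$, replacing $h$ by $-h$ if needed. Let $\Sigma$ have eigenvalue $1/(4R^2)$ along $u$ and eigenvalue $1$ on its orthogonal complement. If $u=0$, use any direction. Let $X_1,\dots,X_n$ be independent $\mathcal N(0,\Sigma/2)$ vectors. Define
$$M_{ij}=h(u+X_i-X_j),\qquad A=\mathbb E\min\{M_{12}^2,\eta^2\}.$$

Apply (9) to each function $\phi_k(a_k^\top u+\cdot)$. This gives $M=M_0+M_1$, where $M_0$ has rank at most $D=2mr$. A matrix $(\langle p_i,q_j\rangle)$ has nuclear norm at most $(\sum\|p_i\|^2)^{1/2}(\sum\|q_j\|^2)^{1/2}$. Since $\mathbb E(1+(a_k^\top X_1)^2)^2\le81$, we get
$$\mathbb E\|M_1\|_*\le90mn/r .$$

Let $T$ be the set of $i$ such that $|M_{ij}|\le\eta$ for all $j\ne i$. Then $\mathbb E|T|\ge n-n^2A/\eta^2$. Use primes for principal submatrices on $T$, and let $\Pi$ project onto the column space of $M_0'$. Then
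$$|T|\,h(u)=\operatorname{tr}(\Pi M')+\operatorname{tr}\big((I-\Pi)M_1'\big)\le\sqrt D\,\|M'\|_F+\|M_1\|_* .$$
Moreover, $\mathbb E\|M'\|_F\le\sqrt n\,h(u)+n\sqrt A$. Taking expectations and dividing by $n$ gives
$$h(u)\Big(1-\frac{nA}{\eta^2}-\sqrt{D/n}\Big)\le\sqrt{DA}+\frac{90m}r .$$
Choose $r=\lceil360m/\eta\rceil$ and $n=16D$. If $A<\eta^2/(64D)$, the left side is at least $\eta/2$ and the right side is below $3\eta/8$. Hence $A\ge\eta^2/(64D)\ge\eta^3/(Cm^2)$.

**Step 3: change of measure.** The vector $u+X_1-X_2$ has law $\mathcal N(u,\Sigma)$. Its density with respect to $\mathcal N(0,I)$ is at most
$$2R\exp\Big(\frac{R^2}{2(1-1/(4R^2))}\Big)\le3Re^{R^2/2}.$$
Dividing the bound on $A$ by this quantity proves the lemma. ∎

### A.6. Proof of Theorem 3

Write $h_f(v)=c(v,f(v))-g(v)$ and $\|h\|_N^2=N^{-1}\sum_ih(v_i)^2$, and let $p=K(K+1)$. By Sauer's lemma, on any $N'$ points the indicators $\mathbb 1\{f_k(v)>v^{(k)}\}$ form at most $(N'+1)^p$ patterns as $f$ ranges over $\mathcal F$. Within one pattern, the values of $h_f$ are affine in $(\alpha,B)\in\mathbb R^p$.

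**The uncertainty set.** Condition on the logged decisions. The vectors $(h_f(v_i))_i$ lie in at most $(N+1)^p$ subspaces of dimension at most $p+1$. The unit sphere of each has a $\frac12$-net of size at most $5^{p+1}$. Apply the sub-Gaussian tail bound to all net points. For large $C_1$, with probability at least $1-\delta/2$,
$$\Big|\frac1N\sum_i\xi_ih_f(v_i)\Big|\le\sqrt\epsilon\,\|h_f\|_N\qquad\text{for all }f\in\mathcal F .$$
On this event,
$$\mathcal E(f)-\mathcal E(f^*)\ge\|h_f\|_N^2-2\sqrt\epsilon\,\|h_f\|_N\ge-\epsilon .$$
Thus $f^*\in\mathcal U_\epsilon$, and every $f\in\mathcal U_\epsilon$ satisfies $\|h_f\|_N^2\le6\epsilon$.

**From the sample to the population.** We use the Vapnik–Chervonenkis relative deviation bound (Boucheron et al. 2005, Theorem 5.1) in the following form. Suppose a class of sets picks out at most $\mathsf S$ subsets of any $2N$ points. Then, with probability at least $1-\delta/2$, every set $E$ in the class satisfies
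$$\mathbb P(E)\le2\,\mathbb P_N(E)+\frac{4\log(8\mathsf S/\delta)}N,$$
where $\mathbb P_N$ is the empirical measure.

Take the sets $\{|h_f|>t\}$. Within an activation pattern, membership of $2N$ points is determined by the signs of $4N$ affine functions of $(\alpha,B,t)$. So $\mathsf S\le(2N+1)^p(4N+1)^{p+2}$. Integrate over $t^2\in[0,\eta^2]$ and use $\eta\le\sigma$. For all $f\in\mathcal U_\epsilon$,
$$\mathbb E\min\{h_f(V)^2,\eta^2\}\le12\epsilon+C\eta^2\Lambda/N\le C\sigma^2\Lambda/N .$$

**The decision.** The procurement term cancels in $h_f$, so Lemma 1 applies with $m=2K$. For large $C_2$, it forces $|h_f|<\eta$ on $\mathbb B_R$ for every $f\in\mathcal U_\epsilon$. Since $f^*\in\mathcal U_\epsilon$, every $u\in\mathbb B_R$ satisfies
$$g(\hat v)\le\sup_{f\in\mathcal U_\epsilon}c(\hat v,f(\hat v))\le\sup_{f\in\mathcal U_\epsilon}c(u,f(u))\le g(u)+\eta .\qquad∎$$

### A.7. Proof of Theorem 4

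**The instances.** Let $d=\lfloor\sqrt K/4\rfloor$, $\Delta=d^{-1/2}$ and $t_j=(j+\frac14)\Delta$. Define
$$\phi(t)=\tfrac34(t-t_0)^++\tfrac14(t_0-t)^++\sum_{j=1}^{2d}\big[(t-t_j)^++(t_{-j}-t)^+\big].$$
On $|t|\le2\sqrt d$, the function $\phi+\Delta/32$ is the linear interpolant of $t^2/(2\Delta)$ at the nodes $t_j$. On that interval, therefore,
$$\phi(t)=\frac{t^2}{2\Delta}+\frac{5\Delta}{96}+\frac\Delta2\,\Gamma\Big(\frac t\Delta-\frac14\Big),$$
where, with $\{s\}$ the fractional part of $s$,
$$\Gamma(s)=\{s\}(1-\{s\})-\frac16=-\sum_{j\ge1}\frac{\cos2\pi js}{\pi^2j^2}.$$

Let $U=(u_1,\dots,u_d)$ be a uniformly random orthonormal basis of the span of the first $d$ coordinates. Put $S_U(v)=\sum_i\phi(u_i^\top v)$. This is a $d(4d+2)$-sum, and $d(4d+2)\le K/2$. It is nonnegative and vanishes at $t_0\sum_iu_i$, which has norm $1/4$.

Let $v'$ denote the first $d$ coordinates of $v$, and let $E=\{\|v'\|\le2\sqrt d\}$. Gaussian concentration gives $\mathbb P(E^c)\le e^{-d/2}$. On $E$ we have $S_U=S_0+h_U$, where
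$$S_0(v)=\frac{\|v'\|^2}{2\Delta}+\frac{5d\Delta}{96},\qquad h_U(v)=\frac\Delta2\sum_i\Gamma\Big(\frac{u_i^\top v}\Delta-\frac14\Big).$$
The function $S_0$ does not depend on $U$, and $|h_U|\le\sqrt d/12\le\sigma$.

Use Section A.1 with $s_0=\sigma$, and define $\tilde S_0$ from $S_0$ by the same formula. On $E$, let $Y=\tilde S_0(v)+\sigma\zeta$, where $\zeta\in\{\pm1\}$ has conditional mean $h_U(v)/\sigma$. Off $E$, let $Y=\tilde S_U(v)$. Then $Y\ge0$ has mean $\tilde S_U(v)$, and Hoeffding's lemma gives Assumption 1.

Define a reference law by $Y=\tilde S_0(v)+\sigma\zeta$ for all $v$, with a fair sign $\zeta$.

**Queries.** Fix a query and regard it as a function of $(v,Y)$. Let $\chi(v)$ vanish off $E$. On $E$, let it be half the difference between the query's values at $\zeta=1$ and $\zeta=-1$. Then $|\chi|\le1$. The query's expectations under instance $U$ and under the reference law differ by at most
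$$|\mathbb E_v[\chi h_U]|/\sigma+2e^{-d/2}. \tag{10}$$

For $\nu\ge2\pi/\Delta$, consider the operator $(T\chi)(u)=\mathbb E_v[\chi(v)e^{\mathrm i\nu u^\top v}]$, which maps into $L^2$ of the uniform measure on the unit sphere of $\mathbb R^d$. The kernel of $TT^*$ is $e^{-\nu^2\|u-u'\|^2/2}$. For independent uniform $u,u'$, we have $\|u-u'\|\ge1$ except with probability at most $e^{-d/8}$. Bounding the norm of $TT^*$ by its Hilbert–Schmidt norm gives
$$\|T\|^4\le e^{-d/8}+e^{-\nu^2}\le2e^{-d/8}.$$

Each $u_i$ is marginally uniform, and the absolute values of the coefficients of $\Gamma$ sum to $1/6$. Therefore
$$\mathbb E_U\big|\mathbb E_v[\chi h_U]\big|\le\frac{d\Delta}{12}\,2^{1/4}e^{-d/32}\le\sigma e^{-d/32}.$$
So (10) has mean at most $3e^{-d/32}$ over $U$.

**The decision.** Let the oracle return the reference expectation whenever that is a valid answer, and the true expectation otherwise. Fix the algorithm's randomness and run it on the reference answers. The resulting queries and output $v_0$ do not depend on $U$. By Markov's inequality and a union bound, the run on instance $U$ is identical except with probability
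$$3e^{\sqrt K/200-d/32},$$
which is at most $1/6$ for large $K$.

By the symmetry $U\mapsto-U$, with probability at least $1/2$ at least half of the indices satisfy $u_i^\top v_0\le0$. Each such index contributes $\phi(u_i^\top v_0)\ge t_0/4=\Delta/16$ to $S_U(v_0)$. By (2), with probability at least $1/3$,
$$\operatorname{Reg}(\hat v)\ge\sqrt d/32\ge K^{1/4}/100 .$$
Averaging over $U$ gives a fixed instance with this property. ∎
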